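# Hardness of Undirected Routing with Congestion for Half-Graph Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum integer multiflow problem, the input is an undirected graph $G$ and a demand graph $H$ on some of its vertices. We look for as many paths as possible whose ends are adjacent in $H$. A solution has congestion $c$ if no edge lies on more than $c$ paths. Andrews, Chuzhoy, Khanna and Zhang showed that when $H$ is a matching, the integrality gap and the hardness of approximation are superconstant for every constant $c$. We determine the hereditary classes of demand graphs to which this conclusion extends.

Our main result is that it extends to half graphs, in which source $a_i$ may be joined to any sink $b_j$ with $j\ge i$. For these demands and every constant $c$, the gap between fractional and $1/c$-integral flow is unbounded, and there is no constant-factor approximation with congestion $c$ unless P = NP. The same holds for incomparability graphs of trees. Neither family has an induced matching with two edges.

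Finally, we show that these two families and the matchings are the only obstructions. A hereditary class that contains none of the three families in full has a constant gap and a constant-factor approximation at some constant congestion. These constants depend on the class.

## 1 Introduction

An instance $I$ of *maximum integer multiflow* consists of an undirected graph $G$ with unit capacities and a *demand graph* $H$. The vertices of $H$ are vertices of $G$ and are called terminals. A path is *valid* if its ends are adjacent in $H$. We write $\mathrm{OPT}_c(I)$ for the largest number of valid paths, with repetitions allowed, that use each edge at most $c$ times. Thus $\mathrm{OPT}_c(I)/c$ is the maximum value of a $1/c$-integral flow. We write $\mathrm{LP}(I)$ for the maximum value of a fractional flow. A *$\beta$-approximation with congestion $c$* is a polynomial-time algorithm that finds at least $\mathrm{OPT}_1(I)/\beta$ valid paths with congestion at most $c$.

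When $H$ is a matching and the terminals have degree one, this is Edge-Disjoint Paths with Congestion (EDPwC), up to a factor $c$ for repeated pairs. Andrews, Chuzhoy, Khanna and Zhang [3] (see also [2]) proved that for constant $c$ and $\varepsilon>0$, EDPwC has no $(\log n)^{(1-\varepsilon)/(c+1)}$-approximation unless $NP\subseteq ZPTIME(n^{\mathrm{polylog}\,n})$. They also showed that fractional flow can exceed $1/c$-integral flow by an unbounded factor. Chuzhoy and Li [9] later gave a polylogarithmic approximation with congestion 2. For $c=1$, much stronger hardness is known [8].

Other demand graphs can be far easier. Complete bipartite graphs are covered by Menger's theorem, and complete graphs by the theorems of Lovász, Cherkassky and Mader [15, 7, 16]. Hirai [13], completing work of Karzanov, characterized the demand graphs that always have optimal flows with bounded denominators.

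A natural intermediate case is the *half graph* $S_m$. It has vertices $a_1,\dots,a_m,b_1,\dots,b_m$ and edges $a_ib_j$ for $i\le j$. It models a single commodity that comes in grades, where each sink accepts every sufficiently good grade. Its flow-cut gap is $O(\log m)$ [5]. Half graphs have no induced matching with two edges, and excluding an induced matching is known to help. Chekuri and Madan [6] showed that it gives a 2-approximation for multicut. Marx and Wollan [17] showed that it gives an Erdős–Pósa theorem for vertex-disjoint valid paths, although the exact problem remains W[1]-hard for half graphs. We know of no earlier superconstant hardness or integrality gap for integer multiflow in a class that excludes an induced matching, even for $c=1$.

**Our results:** The *tree incomparability graph* $T_m$ has as vertices the binary strings of length $1,\dots,m$. Two strings are adjacent if neither is a prefix of the other. A class of graphs is *hereditary* if it is closed under induced subgraphs.

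**Theorem 1** *Fix an integer $c\ge1$. Let $\mathcal H$ be a hereditary class that contains all half graphs, all tree incomparability graphs, or all matchings. Consider instances whose demand graph is in $\mathcal H$.*

*(a) Unless P = NP, there is no constant-factor approximation with congestion $c$.*

*(b) For every large $n$, some instance with at most $n$ edges has*
$$\mathrm{OPT}_{c+1}/\mathrm{OPT}_c=\Omega\big((\log\log^* n)^{1/(4c+4)}\big).$$
*In particular, the gap between fractional and $1/c$-integral flow is unbounded.*

For matchings, [3] gives much larger ratios, so the content of Theorem 1 lies in the other two families. The next theorem shows that the list cannot be extended.

**Theorem 2** *Let $\mathcal H$ be a hereditary class that omits some half graph, some tree incomparability graph and some matching. There are constants $c,\beta$, depending on $\mathcal H$, and a polynomial-time algorithm that finds at least $\mathrm{LP}/\beta$ valid paths with congestion at most $c$ whenever the demand graph is in $\mathcal H$.*

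We do not determine the true growth rate in Theorem 1(b), or whether the congestion in Theorem 2 can be made independent of $\mathcal H$.

**Overview of Techniques:** In the constructions of [3], every pair has a canonical path, and high girth makes almost all other routes long. This cannot be arranged for half graphs. If the canonical paths of $a_ib_i$ and $a_jb_j$ meet and $i<j$, then switching from the first to the second gives a short valid path.

We allow such switches, but force every valid path through a long sequence of checkpoints. We take many copies of a matching instance and mark each copy with a chain of $N$ nodes in a binary tree. An edge between copies moves one node of the chain. A valid path has to move all $N$ nodes out of some subtree, and it can only move them in order. Between consecutive moves, it must either route a pair of the original instance or make a long detour.

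For the intended paths to compete, they must visit the same copies at different stages of their journeys. So the chain must have nearly the same distribution at every stage, although its nodes only move toward the root. Ramsey's theorem provides such a distribution. Alon, Livni, Malliaris and Moran [1] use Ramsey's theorem in a related way for private learning of thresholds.

For Theorem 2, we grow connected subgraphs from the edges of a multicut. A bounded potential limits the number of rounds.

**Organization:** Section 2 gives the reduction from matching demands. Section 3 proves Theorem 1, and Section 4 proves Theorem 2.

## 2 The Chain Construction

All strings are binary, and $y$ *extends* $x$ if $x$ is a prefix of $y$, possibly equal to it. A *split tree of depth $D$* in a graph $H$ assigns a label $u_x\in V(H)$ to each string $x$ of length $1,\dots,D$, so that:

- the labels of siblings $x0$ and $x1$ are adjacent;
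- $u_x$ and $u_y$ are non-adjacent whenever $y$ extends $x$.

The graph $T_D$ has the split tree $u_x=x$. For the half graph $S_{2^D-1}$, number the strings of length less than $D$ by an in-order traversal $\iota$, and put $u_{x0}=a_{\iota(x)}$ and $u_{x1}=b_{\iota(x)}$. This is a split tree, since extensions of $x0$ are numbered below $\iota(x)$ and extensions of $x1$ above it.

A *blow-up* of $H$ is a graph with a map to $V(H)$ such that two vertices are adjacent exactly when their images are. A blow-up of a half graph is an induced subgraph of a half graph: sort its vertices by index, with sources first in ties, and renumber them. A blow-up of $T_D$ with $p$ vertices is an induced subgraph of some $T_m$: send the $i$th copy of the string $x_1\cdots x_j$ to $x_10^p\cdots x_{j-1}0^px_j0^i$.

A *matching instance* has disjoint demand edges $s_1t_1,\dots,s_kt_k$, and its terminals have degree one in $G=(V,E)$. Hence $k\le|E|$. A *$(K,g)$-coloring* is a map $\kappa:[k]\to\mathbb Z_K$ such that terminals of distinct pairs of the same color are at distance at least $g$.

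**Theorem 3** *For all $K\ge2$ and $g\ge3$ there are positive integers $D$ and $W$, with $\log^*W\le K^{O(g)}$, such that the following holds. Let $H$ have a split tree of depth $D$, and let $I$ be a matching instance on $G=(V,E)$ with a $(K,g)$-coloring. Then there is an instance $I'$ with at most $WK^{O(g)}|E|$ edges, whose demand graph is a blow-up of $H$, such that for every $c\ge1$,*
$$W\cdot\mathrm{OPT}_c(I)\ \le\ \mathrm{OPT}_c(I')\ \le\ 8W\Big(\mathrm{OPT}_c(I)+\frac{2c|E|}{g}\Big).$$
*For fixed $K$, $g$ and $H$, the instance $I'$ can be built from $I$ and its coloring in polynomial time.*

### 2.1 The Chain Gadget

By the Erdős–Sachs theorem [12], there is a connected simple $2K$-regular graph $\Gamma$ with girth at least $g$ and $K^{O(g)}$ vertices. Fix an Euler tour $v_0,v_1,\dots,v_N,v_0$ of $\Gamma$. Then $N+1=K|V(\Gamma)|\ge\max(g,10)$. Each vertex occurs exactly $K$ times among $v_0,\dots,v_N$. Let $o_j\in\mathbb Z_K$ be the number of occurrences of $v_j$ before position $j$. The pair $(v_j,o_j)$ determines $j$.

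For a strictly increasing tuple $\lambda=(p_1,\dots,p_N,z,q_1,\dots,q_N)$ and $0\le j\le N$, put
$$\lambda^j=(p_1,\dots,p_j,q_{j+1},\dots,q_N).$$

**Lemma 4** *There are an integer $D$ and a nonempty multiset $\mathcal L$ of strictly increasing tuples in $[D]^{2N+1}$, with $\log^*(2^D|\mathcal L|)=O(N)$, such that*
$$\sum_S\ \max_{0\le j\le N}|\{\lambda\in\mathcal L:\lambda^j=S\}|\le2|\mathcal L|,$$
*where $S$ ranges over the $N$-subsets of $[D]$.*

**Proof:** Choose $D$ so that every coloring of the $N$-subsets of $[D]$ with $(N+2)^{N+1}$ colors has a homogeneous set of size $2N+1$. The Erdős–Rado bound [11] allows $\log^*D=O(N)$.

Let $\mu$ range over distributions on tuples $\lambda$. Let $f$ range over assignments of a probability vector $(f_0(S),\dots,f_N(S))$ to each $S$. By the minimax theorem,
$$\min_\mu\sum_S\max_j\Pr_\mu[\lambda^j=S]=\min_\mu\max_f\ \mathbb E_\mu\sum_jf_j(\lambda^j)=\max_f\min_\lambda\sum_jf_j(\lambda^j).$$
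Given $f$, color $S$ by the vector $(\lfloor(N+1)f_j(S)\rfloor)_j$, and let $\lambda$ list a homogeneous set. Then $f_j(\lambda^j)\le f_j(\lambda^0)+1/(N+1)$ for all $j$. So the common value above is at most 2.

The left side is a linear program with at most $2^{D+1}$ variables and coefficients in $\{0,\pm1\}$. It therefore has an optimal solution with a common denominator at most $(2^{D+1})!$. Clearing the denominator gives $\mathcal L$. □

A *chain* is a sequence of $N$ strings with lengths in $[D]$, each a proper prefix of the next. A *track* is a pair $\theta=(\lambda,\omega)$, where $\lambda\in\mathcal L$ is counted with multiplicity and $\omega\in\{0,1\}^D$. Let $2W=2^D|\mathcal L|$ be the number of tracks.

Let $X_j(\theta)$ be the chain formed by the prefixes of $\omega$ with lengths $\lambda^j$. The *type* of $\theta$ is the prefix of $\omega$ of length $z$, where $z$ is the middle entry of $\lambda$. The *partner* $\bar\theta$ is obtained by flipping bit $z$ of $\omega$. The following properties are immediate.

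- **C-1.** Every string of $X_0(\theta)$ extends the type of $\theta$.
- **C-2.** $X_j(\theta)$ arises from $X_{j-1}(\theta)$ by replacing the $j$th string with one of its prefixes.
- **C-3.** The types of $\theta$ and $\bar\theta$ are siblings, and $X_N(\theta)=X_N(\bar\theta)$.

For each chain $X$, create $\max_j|\{\theta:X_j(\theta)=X\}|$ *cells* marked with $X$, and let $\Omega$ be the set of all cells. For every $j$, fix an injection $\sigma_j$ from tracks to cells such that $\sigma_j(\theta)$ is marked with $X_j(\theta)$.

There are $2^{\max S}$ chains with a given set $S$ of lengths. Each of them equals $X_j(\theta)$ for exactly $2^{D-\max S}|\{\lambda\in\mathcal L:\lambda^j=S\}|$ tracks. Lemma 4 therefore gives $|\Omega|\le4W$.

### 2.2 The Final Instance

Take disjoint copies $G_{v,b,w}$ of $G$, for $v\in V(\Gamma)$, $b\in\mathbb Z_K$ and $w\in\Omega$. We say that this copy lies *over* $v$, and its chain is the mark of $w$. There are at most $4W(N+1)$ copies.

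For a track $\theta$, a pair $i\in[k]$ and $0\le j\le N$, define
$$G(\theta,i,j)=G_{v_j,\ \kappa(i)-o_j,\ \sigma_j(\theta)}.$$
For fixed $i$, this copy determines $(v_j,o_j)$, hence $j$, and hence $\theta$. So the map $(\theta,j)\mapsto G(\theta,i,j)$ is injective.

For each $\theta$ and $i$, add the following:

- a new terminal with the type of $\theta$, joined by one edge to $s_i$ in $G(\theta,i,0)$;
- for $1\le j\le N$, an edge called a *connector of stage $j$*, whose *tail* is $t_i$ in $G(\theta,i,j-1)$ and whose *head* is $s_i$ in $G(\theta,i,j)$;
- a *bridge*, which is a new path of length $g$ from $t_i$ in $G(\theta,i,N)$ to $t_i$ in $G(\bar\theta,i,N)$. Partners share one bridge.

All edges are undirected. By injectivity, each vertex of a copy meets at most one new edge. The total number of edges is at most
$$4W(N+1)|E|+2Wk(N+1)+Wkg\le7W(N+1)|E|.$$

The terminals of $I'$ are the new terminals only. Two of them, of types $x$ and $y$, are adjacent in the demand graph if $u_xu_y\in E(H)$.

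### 2.3 From Solutions of $I$ to Solutions of $I'$

Take a solution of $I$ with congestion $c$. For each of its paths $Q$, say from $s_i$ to $t_i$, and each pair of partners $\{\theta,\bar\theta\}$, form a path in $I'$ as follows. Start at the terminal of $(\theta,i)$ and follow $Q$ through $G(\theta,i,0),\dots,G(\theta,i,N)$. Then cross the bridge and return in the same way along $\bar\theta$. This path is valid by C-3.

By injectivity, each copy receives each path of the solution at most once. A new edge is used as often as its pair is routed in $I$, which is at most $c$ times because terminals have degree one. Hence $\mathrm{OPT}_c(I')\ge W\cdot\mathrm{OPT}_c(I)$.

### 2.4 From Solutions of $I'$ to Solutions of $I$

Call a path *local* if it stays in one copy and joins $s_i$ to $t_i$ there, for some $i$. Call it *long* if it has at least $g$ edges.

**Lemma 5** *Every valid path of $I'$ contains $N-1$ disjoint subpaths, each of which is local or long.*

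**Proof:** Let $Q$ run from a terminal of type $x$ to a terminal of type $y$. Since $u_x$ and $u_y$ are adjacent, neither of $x,y$ extends the other. Define the *level* of a copy as the number of strings in its chain that do not extend $x$. These strings form an initial segment of the chain. By C-1, the first copy on $Q$ has level 0 and the last has level $N$.

By C-3, a bridge joins copies of equal level. By C-2, a connector of stage $j$ either preserves the level, or has its tail at level $j-1$ and its head at level $j$.

Fix $1\le j\le N-1$. Consider the first time $Q$ reaches level $j+1$, and the last time before that when it is at level $j-1$. Between these times lies a subpath $Q_j$ that stays at level $j$. It starts at the head $s_i$ of a connector of stage $j$ and ends at the tail $t_{i'}$ of a connector of stage $j+1$. Both ends lie in copies over $v_j$. The subpaths $Q_j$ are disjoint because their levels differ.

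Suppose that $Q_j$ is not long. Then it uses no bridge. If it uses no connector, it lies in a single copy $G_{v_j,b,w}$, and $\kappa(i)=b+o_j=\kappa(i')$. The coloring forces $i=i'$, so $Q_j$ is local.

Otherwise, map each connector of stage $\ell$ on $Q_j$ to the edge $v_{\ell-1}v_\ell$. This gives a closed walk in $\Gamma$ of positive length less than $g$. By the girth bound, two consecutive edges of the walk coincide. Different stages give different edges of $\Gamma$, so $Q_j$ enters and then leaves some copy through two distinct connectors of the same stage. Their ends in this copy are both heads or both tails. Hence they are terminals of distinct pairs of the same color. Such terminals are at distance at least $g$ in the copy, a contradiction. □

Now take a solution $\mathcal Q$ of $I'$ with congestion $c$. The subpaths from Lemma 5 also have congestion at most $c$. The local ones in any one copy form a solution of $I$, and the long ones use at least $g$ edges each. Therefore
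$$(N-1)|\mathcal Q|\le4W(N+1)\,\mathrm{OPT}_c(I)+7W(N+1)\,c|E|/g.$$
Since $N+1\le2(N-1)$, this proves Theorem 3. □

## 3 Hardness and Integrality Gap

Theorem 3 has an additive error, so we need hard matching instances with bounded degree whose optimum in the yes case is proportional to $|E|$. We build them by adapting the random hypergraph instance of [3, Section 2.3]. Throughout this section, $c$ is fixed and $r=c+1$.

### 3.1 Auxiliary Hypergraphs

The next lemma uses the deletion argument of Erdős and Hajnal [10].

**Lemma 6** *Let $0<\varepsilon<1$, let $L,g$ be positive integers, and put $d=\lceil16r\varepsilon^{-r}\rceil$ and $M=8(Ldr^2)^g$. There are lists $\mathcal F_1,\dots,\mathcal F_L$, each of at most $dM$ tuples from $[M]^r$, such that:*

*(i) each list meets every box $A_1\times\dots\times A_r$ with all $|A_i|\ge\varepsilon M$;*

*(ii) the bipartite multigraph joining each tuple of each list to its $r$ entries has no cycle of length at most $2g$.*

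**Proof:** Fill each list with $dM$ independent uniform tuples. A fixed box receives at least $16rM$ tuples of a fixed list in expectation. By the Chernoff bound, it receives at most $8rM$ with probability at most $e^{-2rM}$. Since $L2^{rM}e^{-2rM}<1/2$, with probability above $1/2$ every box receives more than $8rM$ tuples of every list.

The expected number of cycles of length $2\ell$ is at most $(LdMr^2)^\ell M^{-\ell}$. Summing over $\ell\le g$ gives at most $M/4$. So with probability at least $3/4$ there are at most $M$ cycles of length at most $2g$. Fix an outcome with both properties, and delete one tuple from each such cycle. □

### 3.2 The Matching Instance

A *conflict system* consists of a set $P$ of items and a family of *conflicts*, which are $r$-subsets of $P$, each listed in a fixed order. Suppose that each item is in at most $\Delta$ conflicts, where $\Delta\ge1$. Let $\alpha_i$ be the largest size of a set of items that has at most $i$ members in each conflict.

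Given $\varepsilon$, apply Lemma 6 with $L=r\Delta$ and $g=\lceil3\Delta d/\varepsilon\rceil$. Note that $d$ does not depend on $g$. Greedily assign a list to each conflict so that intersecting conflicts get different lists.

Create a terminal pair for every $(p,a)\in P\times[M]$. For each conflict $(p_1,\dots,p_r)$ and each tuple $(a_1,\dots,a_r)$ in its list, create a *special edge* on two new vertices. This edge is *owned* by the pairs $(p_1,a_1),\dots,(p_r,a_r)$. The *canonical path* of a pair starts at its source, traverses its special edges in any order, and ends at its sink. The links between these pieces are new *regular edges*, owned by that pair alone.

This is a matching instance $I$ with maximum degree at most $r+1$. It has at most $\Delta d|P|M/r$ special edges and at most $(1+\Delta d)|P|M$ regular edges. Hence $|E|\le3\Delta d|P|M$, and $|E|/g\le\varepsilon|P|M$.

**Lemma 7** *Every valid path of $I$ that is not canonical has more than $g$ edges.*

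**Proof:** List the owners of the regular edges of the path. The first and last owners are equal. If the owner never changes, the path is canonical. At each change, the two regular edges touch one special edge, which both pairs own.

The changes therefore give a closed walk that alternates between pairs and special edges. Consecutive pairs in this walk differ. Consecutive special edges also differ, because between two changes the path follows a subpath of one canonical path that contains a regular edge.

Map each pair $(p,a)$ to $a$, and each special edge to its tuple in its list. The owners of a special edge have distinct images, by (ii). The special edges of a pair have distinct images, by the assignment of lists. So the image is a closed walk that never immediately reverses a step. By (ii), its length exceeds $2g$, and there are more than $g$ changes. □

**Proposition 8** *Let $\mathcal H$ be as in Theorem 1. For every conflict system and every $0<\varepsilon<1$, there are an instance $J$ with demand graph in $\mathcal H$ and a number $Z>0$ such that*
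$$\mathrm{OPT}_1(J)\ge Z\alpha_1,\qquad \mathrm{OPT}_{c+1}(J)\ge Z|P|,\qquad \mathrm{OPT}_c(J)\le8cZ(\alpha_c+4\varepsilon|P|).$$
*For fixed $c$, $\Delta$ and $\varepsilon$, both are computable in deterministic polynomial time.*

**Proof:** All canonical paths together have congestion at most $r$, so $\mathrm{OPT}_{c+1}(I)\ge M|P|$. If a set of items has at most one member in each conflict, its canonical paths are disjoint. So $\mathrm{OPT}_1(I)\ge M\alpha_1$.

Consider a solution with congestion $c$. Call an item *heavy* if at least $\varepsilon M$ of its pairs are routed canonically. If all items of a conflict were heavy, Lemma 6(i) would give a special edge on $c+1$ paths. So at most $\alpha_c$ items are heavy. Each pair is routed at most $c$ times, so the solution has at most $cM(\alpha_c+\varepsilon|P|)$ canonical paths. By Lemma 7, it has at most $c|E|/g$ other paths. Thus
$$\mathrm{OPT}_c(I)+2c|E|/g\le cM(\alpha_c+4\varepsilon|P|).$$

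If $\mathcal H$ contains all matchings, take $J=I$ and $Z=M$. Otherwise, greedy coloring gives a $(K,g)$-coloring of $I$ with $K=2(r+1)^g+1$. Apply Theorem 3 with $H=S_{2^D-1}$ or $H=T_D$, and take $J=I'$ and $Z=WM$. For fixed $c$, $\Delta$ and $\varepsilon$, all auxiliary objects have constant size. □

### 3.3 Hardness of Approximation

We use the following consequence of the PCP theorem and parallel repetition [18]; see [3, Section 3.1]. For every $0<\eta<1$ there is a constant $B$ such that it is NP-hard to distinguish two-prover games of value 1 from games of value at most $\eta$. In these games, the verifier picks one of $R$ query pairs uniformly. Every query lies in at most $B$ query pairs and has at most $B$ answers.

As in [3], the items are the accepting interactions, each consisting of a query pair and two answers that the verifier accepts. Thus $|P|\le B^2R$. A conflict is a set of $r$ interactions that share a query and give it $r$ different answers. Each item is in at most $2B^{3c}$ conflicts. Apply Proposition 8 with $\varepsilon=\eta/B^2$.

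**Yes instance.** A perfect strategy gives $R$ interactions, no two of which lie in a common conflict. Hence $\mathrm{OPT}_1(J)\ge ZR$.

**No instance.** Take a set of $\alpha_c$ interactions that contains no conflict. It gives each query at most $c$ answers. Choose one of these uniformly and independently for each query. Every interaction in the set is realized with probability at least $1/c^2$, and realized interactions have distinct query pairs. So $\alpha_c\le c^2\eta R$, and
$$\mathrm{OPT}_c(J)\le8c(c^2+4)\,\eta\,ZR.$$

Since $\eta$ can be arbitrarily small, Theorem 1(a) follows.

### 3.4 Integrality Gap Analysis

Let $P=[q]$ with $q\ge r$, let every $r$-subset be a conflict, and put $\Delta=q^c$ and $\varepsilon=1/q$. Then $\alpha_c=c$, and Proposition 8 gives
$$\frac{\mathrm{OPT}_{c+1}(J)}{\mathrm{OPT}_c(J)}\ge\frac{q}{8c(c+4)}.$$
Here $d=O(q^{c+1})$ and $g=O(q^{2c+2})$. Both $|E|$ and $K^{O(g)}$ are $2^{O(g^2)}$. So the number $n'$ of edges of $J$ satisfies $\log\log^*n'=O(q^{4c+4})$. Taking $q$ to be a small constant times $(\log\log^*n)^{1/(4c+4)}$ ensures $n'\le n$. Since $\mathrm{LP}\ge\mathrm{OPT}_{c+1}/(c+1)$, this proves Theorem 1(b). □

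The solutions exhibited above route each pair at most once, and all their paths through a vertex share an edge. So Theorem 1 also holds when repeated pairs are forbidden, and when congestion is counted at vertices.

## 4 The Remaining Classes

The *rank* $\mathrm{rk}(A)$ of a set $A\subseteq V(H)$ is the largest depth of a split tree in $H[A]$. The rank of $H$ is $\mathrm{rk}(V(H))$. The labels on a branch are distinct: if $y$ properly extends $x$, then the label of the sibling of $y$ is adjacent to $u_y$ but not to $u_x$. So the rank is finite. It is an analogue of Littlestone's dimension [14].

### 4.1 Bounding the Rank

**Lemma 9** *If $\mathcal H$ is as in Theorem 2, then the graphs of $\mathcal H$ have bounded rank.*

**Proof:** Choose $m$ so that $\mathcal H$ omits $S_m$ and the matching with $m$ edges. All graphs in this proof belong to $\mathcal H$. We show in four steps that, for each $D$, sufficiently large rank forces an induced $T_D$.

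*Step 1. There is a constant $p$ such that, for any $p$ nodes on a branch of a split tree, two of their siblings have adjacent labels.*

Let $u_1,\dots,u_p$ be the labels of the nodes from top to bottom, and let $w_1,\dots,w_p$ be the labels of their siblings. The $u_i$ are pairwise non-adjacent, $u_iw_i$ is an edge, and $u_iw_j$ is a non-edge for $i<j$. Suppose that the $w_i$ are also pairwise non-adjacent. Then these conditions force all $2p$ vertices to be distinct. For large $p$, Ramsey's theorem gives $m$ indices on which the pairs $w_iu_j$ with $i<j$ are all edges or all non-edges. This yields an induced $S_m$ or an induced matching with $m$ edges.

*Step 2. If $\mathrm{rk}(A)<a$ and $\mathrm{rk}(B)<b$, then $\mathrm{rk}(A\cup B)<pab$.*

Suppose that $A\cup B$ has a split tree of depth $pab$. A node with at least $a$ levels below it has a proper descendant within $a$ levels whose label is in $B$. Start at any node $x$ with at least $pa$ levels below it. Find such a descendant, move to its sibling, and do this $p$ times in all. By Step 1, $x$ has two proper descendants within $pa$ levels whose labels are adjacent and lie in $B$. Applying this recursively from the root gives a split tree of depth $b$ in $B$, a contradiction.

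Consequently, if a set of sufficiently large rank is divided into a bounded number of parts, then some part has large rank.

*Step 3. For all $s,t\ge1$, a graph of sufficiently large rank with no induced matching of $t$ edges has two disjoint sets of rank at least $s$ that are completely joined.*

We use induction on $t$; the case $t=1$ is vacuous. Let $s'\ge s$ be a rank that suffices for $s$ and $t-1$. Let $A$ be the label set of a split tree of depth $p(s')^2$. Its size is bounded. Divide the vertices into the singletons of $A$ and the classes of remaining vertices with equal neighborhoods in $A$. By Step 2, one of these classes, $B$, has rank at least $s'$.

Write $A=A_1\cup A_0$, where $A_1$ is completely joined to $B$ and $A_0$ has no edge to $B$. By Step 2, one of the two has rank at least $s'$. If $A_1$ does, we are done. Otherwise $A_0$ contains an edge. Then $H[B]$ has no induced matching of $t-1$ edges, and the induction hypothesis applies to it.

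*Step 4.* Let $T_0$ be the empty graph. The graph $T_{D+1}$ consists of two completely joined parts, each a copy of $T_D$ together with an isolated vertex. Suppose that rank $s$ forces an induced $T_D$. By Step 3, sufficiently large rank gives two completely joined sets of rank at least $s+1$. In each, take a split tree of depth $s+1$. The labels strictly below the node $0$ contain an induced $T_D$, and $u_0$ is distinct from and non-adjacent to all of them. Together these give an induced $T_{D+1}$. □

### 4.2 A Potential on Terminal Sets

**Lemma 10** *Let $H$ have rank at most $\rho$, and put $h=2^{\rho+1}$. There is a map $\phi$ from subsets of $V(H)$ to $\{0,\dots,h\}$, non-decreasing under inclusion, with $\phi(U)<h$ exactly when $U$ is independent. Moreover, each independent set $U$ has an independent superset $\Lambda(U)$ such that*
$$U\subseteq U'\ \text{ and }\ \phi(U)=\phi(U')<h\quad\Longrightarrow\quad\Lambda(U)=\Lambda(U').$$
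*For fixed $\rho$, both maps are computable in polynomial time.*

The operator $F$ below is modeled on Littlestone's optimal learner [14]. Making its output stable is a theme of [4].

**Proof:** For an independent set $U$, let $\gamma(U)$ be the rank of the set of vertices with no neighbor in $U$. This is non-increasing in $U$. Define
$$F(U)=\{u:\ U\cup\{u\}\text{ is independent and }\gamma(U\cup\{u\})=\gamma(U)\}.$$
The set $F(U)$ contains $U$. It is independent, because two adjacent members would form the top level of a split tree of depth $\gamma(U)+1$ among the non-neighbors of $U$. For independent sets we also have
$$U\subseteq U'\ \text{ and }\ \gamma(U)=\gamma(U')\quad\Longrightarrow\quad F(U')\subseteq F(U).\tag{1}$$
Indeed, $u\in F(U')$ gives $\gamma(U)\ge\gamma(U\cup\{u\})\ge\gamma(U'\cup\{u\})=\gamma(U')$.

Put $U_0=U$ and $U_{j+1}=F(U_j)$. If $\gamma(U_{j+1})=\gamma(U_j)$, then (1) gives $U_{j+2}=U_{j+1}$. So the values $\gamma(U_j)$ decrease strictly and then stay constant, and $\Lambda(U):=U_{\rho+1}$ is a fixed point of $F$.

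The *profile* of $U$ is the sequence $(-\gamma(U_0),\gamma(U_1),-\gamma(U_2),\dots)$, up to index $\rho+1$. It is determined by the set of values $\gamma(U_j)$, which is a nonempty subset of $\{0,\dots,\rho\}$. So there are fewer than $h$ possible profiles. Number them from 0 in lexicographic order, and let $\phi(U)$ be the number of the profile of $U$. Put $\phi(U)=h$ if $U$ is not independent.

Let $U\subseteq U'$ be independent. If their profiles agree before index $j$, then repeated use of (1) gives $U_j\subseteq U'_j$ for even $j$, and $U_j\supseteq U'_j$ for odd $j$. So at the first disagreement, $U'$ has the larger entry. If the profiles are equal, the opposite inclusions at indices $\rho+1$ and $\rho+2$ give $\Lambda(U)=\Lambda(U')$.

For fixed $\rho$, ranks can be computed in polynomial time by enumeration. □

### 4.3 The Algorithm

A *multicut* is a set of edges that meets every valid path. Its size is at least $\mathrm{LP}$. We use the Lovász–Cherkassky theorem [15, 7]: for any set of marked vertices in an undirected graph, the maximum fractional flow between distinct marked vertices is half the sum of the sizes of the minimum cuts separating each marked vertex from the others.

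**Lemma 11** *Let $H$ have rank at most a fixed $\rho$, and let $h=2^{\rho+1}$. Given a multicut $X$, we can find in polynomial time either a smaller multicut, or at least $|X|/20^h$ valid paths with congestion at most $h$.*

**Proof:** Choose an endpoint $v_e$ of each $e\in X$. After round $j$ we will have a set $X_j\subseteq X$ with $|X_j|\ge|X|/20^j$, and a connected subgraph $C_e$ containing $v_e$ for each $e\in X_j$. We maintain two properties:

- the set $U_e$ of terminals in $C_e$ satisfies $\phi(U_e)\ge j$;
- every edge lies in at most $j$ of the subgraphs.

Initially $X_0=X$ and $C_e=\{v_e\}$. After round $h$, every $C_e$ contains a valid path, as required.

Consider round $j+1$, where $j<h$. If at least half of the sets $U_e$ are not independent, keep just those. Otherwise let $X'\subseteq X_j$ index the independent ones, so that $|X'|>|X_j|/2$. For each distinct value $A$ of $\Lambda(U_e)$, add a new vertex $z_A$. For each $e\in X'$, join $v_e$ to $z_{\Lambda(U_e)}$ by a *root edge*. We compute two families of paths in this enlarged graph.

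*First family.* Let $Y_1$ be the union of minimum cuts separating each $z_A$ from the other new vertices. There is a fractional flow of value at least $|Y_1|/2$ between distinct new vertices. Greedily divide the new vertices into two groups so that at least half of this flow runs between the groups. Menger's theorem gives at least $|Y_1|/4$ edge-disjoint paths between the groups, and we may shorten them so that they have no new vertex in their interiors.

Each such path connects some $v_e$ and $v_{e'}$ in $G$, with $\Lambda(U_e)\ne\Lambda(U_{e'})$. Join $C_e$ and $C_{e'}$ by this connection, and assign the result to $e$. We have $\phi(U_e\cup U_{e'})>j$, since otherwise Lemma 10 would give $\Lambda(U_e)=\Lambda(U_e\cup U_{e'})=\Lambda(U_{e'})$.

*Second family.* After deleting $Y_1$, each component contains at most one new vertex. In the component of $z_A$, take a minimum cut between $z_A$ and the terminals outside $A$. Let $Y_2$ be the union of these cuts. Menger's theorem gives $|Y_2|$ edge-disjoint paths, each connecting some $v_e$ to a terminal $u\notin\Lambda(U_e)$. Add this connection to $C_e$. Since $u\in\Lambda(U_e\cup\{u\})$ whenever that set is defined, Lemma 10 gives $\phi(U_e\cup\{u\})>j$.

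Within either family, each root edge is used at most once. So each old subgraph enters at most one new subgraph, and the congestion grows by at most one. If $|Y_1|+|Y_2|\ge|X'|/2$, one of the families has at least $|X'|/10\ge|X_j|/20$ paths. We use that family to define $X_{j+1}$.

Otherwise put $Y=Y_1\cup Y_2$, and let $X''$ consist of those $e\in X'$ whose root edge is not in $Y$. Then $|X''|>|X'|/2>|Y|$. For $e\in X''$, all terminals in the component of $v_e$ in $G-Y$ belong to the independent set $\Lambda(U_e)$. So a valid path that avoids $Y$ cannot contain $e$. Hence $(X\setminus X'')\cup(Y\cap E(G))$ is a smaller multicut. □

### 4.4 Putting it Together

By Lemma 9, the graphs of $\mathcal H$ have rank at most some constant $\rho$. Start with the multicut $X=E(G)$ and apply Lemma 11 repeatedly. The multicut can shrink at most $|E(G)|$ times. We therefore end with at least $|X|/20^h\ge\mathrm{LP}/20^h$ valid paths with congestion at most $h$. This proves Theorem 2, with $c=2^{\rho+1}$ and $\beta=20^c$. □

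## References

[1] N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *Proc. of STOC*, 2019.

[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30(5):485–520, 2010.

[3] M. Andrews, J. Chuzhoy, S. Khanna, and L. Zhang. Hardness of the undirected edge-disjoint paths problem with congestion. *Proc. of FOCS*, 2005.

[4] M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *Proc. of FOCS*, 2020.

[5] C. Chekuri, S. Kamath, S. Kannan, and P. Viswanath. Delay-constrained unicast and the triangle-cast problem. *Proc. of ISIT*, 2015.

[6] C. Chekuri and V. Madan. Approximating multicut and the demand graph. *Proc. of SODA*, 2017. arXiv:1607.07200.

[7] B. V. Cherkassky. A solution of a problem on multicommodity flows in a network (in Russian). *Ekonomika i Matematicheskie Metody*, 13, 1977.

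[8] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. *Proc. of STOC*, 2018.

[9] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *Proc. of FOCS*, 2012. arXiv:1208.1272.

[10] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, 17, 1966.

[11] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.* (3), 2, 1952.

[12] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg*, 12:251–257, 1963.

[13] H. Hirai. The maximum multiflow problems with bounded fractionality. *Mathematics of Operations Research*, 39(1), 2014.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

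[15] L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 28, 1976.

[16] W. Mader. Über die Maximalzahl kantendisjunkter A-Wege. *Archiv der Mathematik*, 30, 1978.

[17] D. Marx and P. Wollan. An exact characterization of tractable demand patterns for maximum disjoint path problems. *Proc. of SODA*, 2015. arXiv:1411.0871.

[18] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.
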